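# Sum Rules for the Classification Power of Globally Depolarized Quantum Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under global depolarization noise, the predictions of quantum kernel ridge regression concentrate once the number of noisy layers passes a depth $L_\star$ that is logarithmic in the sample size $n$. We determine what remains possible for the classification error, for balanced binary labels, with the encoding and the regularization held fixed. For exact noisy kernel values, the depths at which the expected error alternates between nearly 0 and nearly 1 obey two sum rules. Conversely, at a fixed noise rate and with at least $2\log_2\ln n+O(1)$ qubits, every sequence of depths obeying these rules with lower-order slack is realized by some task. In this regime every error curve occurs approximately up to depth $L_\star+(1-o(1))\sqrt{L_\star}$, and the coefficient of $\sqrt{L_\star}$ is optimal. We also locate the last depth at which classification is possible. Finally, if the noise rate and the number of qubits may depend on $n$, the largest number of alternations is $\sqrt n$ up to logarithmic factors, even for classes encoded in orthogonal subspaces.

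## I. Introduction

### A. Background

Quantum kernel methods encode data in quantum states, estimate their overlaps on a quantum device, and leave the training to a classical solver [1,2]. Noise in the device distorts these overlaps. Wang, Qi, Wang, Liu and Dong [3] quantified the effect for ridge regression with $n$ samples and regularization $\lambda$, when $L$ encoding layers each suffer global depolarization at rate $\tilde p$. Their bound shows the hypothesis approaching a constant when $L$ is well beyond

$$L_\star=\frac1\kappa\ln\frac n\lambda,\qquad \kappa=-2\ln(1-\tilde p).\tag{1}$$

They leave the region below this line open. They also suggest informally that, for balanced labels, the classifier tends to a random guess beyond the line, and that failure under weaker noise generally implies failure under stronger noise. Their experiment fixes the encoding, classifies by the sign of the hypothesis, and finds one transition as $L$ grows.

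How far can this picture be turned into a theorem? To find out, we ask: *Which curves of classification error against depth can a noisy quantum kernel have?*

### B. Related work

Generalization bounds under global depolarization and shot noise were given in [4], and concentration of kernel values under local noise was proved in [5]. Like [3], these results do not characterize the possible error curves.

Noise can also act as a regularizer [6] and produce an optimum at a finite noise level [7,8]. Ref. [7] observes that global depolarization only rescales the centered kernel. We study the uncentered estimator of [3] at fixed $\lambda$, for which the constant part of the noisy kernel matters.

In classical learning, the cross-validation loss of ridge regression can have several local minima [9]. The support vectors of a worst-case training set can change exponentially often along a regularization path [10]. The idea of designing a generalization curve is due to Chen, Min, Belkin and Karbasi [11], who prescribe the ascents and descents of a squared loss as features are added. Here the features are fixed and the sample is random. We prescribe the error values themselves and prove a matching obstruction. We know of no earlier result of this kind along a noise or ridge path.

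Counting real zeros by Jensen's formula and anti-concentration goes back to Littlewood and Offord [12]. The rational products in our first construction resemble those of Newman [13].

### C. Our contributions

For $N$ qubits, put $D=2^N$ and

$$B=\frac1\kappa\ln\frac{D\lambda+n}{\sqrt n}.\tag{2}$$

Our main result is a pair of sum rules with a converse. Suppose the error alternates between nearly 0 and nearly 1 along a sequence of depths. Up to lower-order terms, the amounts by which these depths exceed $L_\star$ sum to at most $B$. If the last depth is omitted, they sum to at most $L_\star/2$, whatever the number of qubits. Table I summarizes the consequences.

| Number of noisy layers | Expected classification error |
|---|---|
| Up to $L_\star+(1-o(1))\sqrt{L_\star}$ | Every curve occurs, up to $o(1)$. |
| From there to $L_\star+B$ | Small error remains possible. The sum rules characterize the alternations, up to lower-order terms. |
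| Beyond $L_\star+B+\omega(1)$ | The error tends to $1/2$ for every task. |

*Table I. Balanced binary labels, exact noisy kernel values, fixed $\tilde p$ and $\lambda$, $n\to\infty$, and $N\ge2\log_2\ln n+O(1)$.*

Thus no guarantee of success, failure or monotonicity holds for all tasks in the region left open in [3]. The theorems of [3] concern the size of the hypothesis, and we do not contradict them. The two informal suggestions above, however, fail for its sign.

We also show that, for weak noise and sufficiently many qubits, the error can alternate $\Omega(\sqrt n/\ln^4n)$ times. The general upper bound is $O(\sqrt n\ln n)$.

Section II sets up the problem and Section III states the results. Section IV solves an example, and Section V concludes. The remaining proofs are in the appendices.

## II. Preliminaries and Framework

### A. Quantum kernel methods

A *task* consists of a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$ with $\mathbb Ey=0$ and an encoding $x\mapsto\rho(x)=|\varphi(x)\rangle\langle\varphi(x)|$ on $N$ qubits. Its kernel is $\mathcal K(x,x')=\mathrm{Tr}[\rho(x)\rho(x')]$. The sample $S=\{(x_i,y_i)\}_{i=1}^n$ and the test example $(x,y)$ are drawn independently from $\mathcal D$.

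We write $Y=(y_1,\dots,y_n)^{\mathsf T}$, $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^{\mathsf T}$, and $t_+=\max(t,0)$. Unmarked norms are Euclidean or spectral.

### B. Noisy quantum kernels

Let $0<\tilde p<1$. The circuit that evaluates the kernel has $2L$ noisy layers, and it returns [3,4]

$$\widetilde{\mathcal K}(x,x')=\eta\,\mathcal K(x,x')+\frac{1-\eta}D,\qquad \eta=e^{-\kappa L}.$$

As in the experiment of [3], the encoding stays fixed and $L$ counts the layers affected by noise. We use the variable

$$z=z_L=n\eta/\lambda=e^{-\kappa(L-L_\star)}.$$

Let $\widetilde K$ be the noisy kernel matrix of $S$, and let $\tilde k=(\widetilde{\mathcal K}(x,x_i))_i$. The ridge prediction at $x$ is

$$g(z)=\tilde k^{\mathsf T}(\widetilde K+\lambda I)^{-1}Y.$$

Ref. [3] clips this value to $[-1,1]$, which does not change its sign. Complete depolarization gives the constant hypothesis

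$$g(0)=\bar h=\frac\theta n\sum_iy_i,\qquad \theta=\frac n{D\lambda+n}.$$

Note that $e^{-\kappa B}=\theta/\sqrt n$ is the typical size of $\bar h$.

The classifier returns the sign of $g(z_L)$, with ties broken by a fair coin. We write $\mathcal E(L)$ for its probability of error over $S$ and $(x,y)$.

Kernel values are exact unless shots are mentioned. With $m$ shots, each entry of $\tilde k$ and of the upper triangle of $\widetilde K$ is replaced by an independent average of $m$ Bernoulli variables with that mean. The error then also averages over the shots. If the resulting system is singular, the classifier tosses a coin.

## III. Main Results

**Definition III.1.** Let $r\ge0$ and $0<\epsilon<1/2$. A task *alternates* at the positive integers $L_1<\dots<L_{r+1}$ with tolerance $\epsilon$ if the values $\mathcal E(L_j)$ are alternately at most $\epsilon$ and at least $1-\epsilon$, starting with either.

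**Theorem III.2 (Sum rules).** *There are absolute constants $C_0,n_0$ such that the following holds for all $n\ge n_0$ and all $N,\tilde p,\lambda$. If a task alternates at $L_1<\dots<L_{r+1}$ with tolerance $\epsilon$, then*

$$(1-C_0\epsilon)\sum_{j=1}^{r}(L_j-L_\star)_+\le\frac{\ln n}{2\kappa}+\frac7\kappa,\tag{3}$$

$$(1-C_0\epsilon)\sum_{j=1}^{r+1}(L_j-L_\star)_+\le B+\frac3\kappa.\tag{4}$$

Our constant $C_0$ is large, so this is a statement about small tolerance. For fixed $\tilde p$ and $\lambda$, the right side of (3) is $L_\star/2+O(1)$.

Each alternation forces a zero of $g$. Many zeros near the origin make both $g(0)$ and $g'(0)$ small, whereas sampling fluctuations often keep one of them large. The following lemma makes the second point precise.

**Lemma III.3.** *For every $S$ and $x$,*

$$g(z)=\bar h+\sum_{i=1}^n\frac{c_iz}{1+\mu_iz},\qquad 0\le\mu_i<1,\qquad\sum_i|c_i|\le2,\tag{5}$$

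*with real $c_i$. Put $\Gamma=|\bar h|+\sum_i|c_i|$. There is an absolute constant $c_0>0$ such that, for $n\ge n_0$, every $x$ and every $s\in\{\pm1\}$, with probability at least $c_0$ over $S$,*

$$s\bar h\ge\theta/\sqrt n\qquad\text{and}\qquad\Gamma\le171\sqrt n\,\max\{|g(0)|,|g'(0)|\}.\tag{6}$$

The next theorem shows that the sum rules are the only obstruction, up to lower-order terms.

**Theorem III.4 (Converse).** *Fix $\tilde p$ and $\lambda$, and put $\Lambda=\sqrt{\ln n}\,\ln\ln n$. There is a constant $C$ such that the following holds for all large $n$ and all $D\ge C\ln^2n$. Suppose the positive integers $L_1<\dots<L_{r+1}$ satisfy*

$$\sum_{j=1}^{r}(L_j-L_\star)_+\le\frac{L_\star}2-C\Lambda,\qquad\sum_{j=1}^{r+1}(L_j-L_\star)_+\le B-C\Lambda.\tag{7}$$

*Then some task has error alternately at most $1/\ln n$ and at least $1-1/\ln n$ throughout the depth intervals $[1,L_1],(L_1,L_2],\dots,(L_r,L_{r+1}]$. Either starting behavior can be prescribed. The same bounds hold at depth $L$ with any number of shots $m\ge\max\{n^2,\min(D,e^{\kappa L})\}$.*

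The labels of this task satisfy $y=\mathrm{Tr}[O\rho(x)]$ for an observable $O$. Dividing them by $\|O\|$ gives a quantum concept in the sense of [3] and does not change the classifier.

**Corollary III.5 (Arbitrary error curves).** *Fix $\tilde p$ and $\lambda$.*

*(a) There is a constant $C$ such that the following holds for large $n$, $D\ge C\ln^2n$ and $M\le L_\star+\sqrt{L_\star}-C\ln\ln n$. For any $e_1,\dots,e_M\in[0,1]$, some task has $|\mathcal E(L)-e_L|\le2/\ln n$ for all $1\le L\le M$. This also holds with any $m\ge n^2$ shots.*

*(b) For every $\delta>0$ there is $\epsilon>0$ such that, for large $n$, no task on any number of qubits follows the curve $0,1,0,1,\dots$ within $\epsilon$ up to depth $L_\star+(1+\delta)\sqrt{L_\star}$.*

The number of shots needed in (a) is below the number recommended in [3]. We next locate the depth at which the random-guess conclusion becomes valid.

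**Theorem III.6 (Last useful depth).** *For all parameters and every task,*

$$\left|\mathcal E(L)-\tfrac12\right|\le2e^{-\kappa(L-L_\star-B)}+n^{-1/2}.\tag{8}$$

*If each class is encoded by a single state and the two states are orthogonal, then*

$$\mathcal E(L)\le256\,e^{-2\kappa(L_\star+B-L)}+4/n.\tag{9}$$

For $n=N^b$, the depth $L_\star+B$ is asymptotic to $N\ln2/\kappa$, although $L_\star$ is logarithmic in $N$. Reaching this depth requires exponentially many shots, since a shot escapes the noise only with probability $e^{-\kappa L}$.

Finally, we let the noise rate be arbitrarily small and count the alternations.

**Theorem III.7 (Number of alternations).** *Fix $\lambda$. There are constants $c,C,k_0>0$ such that the following holds for large $n$.*

*(a) For all $N$ and $\tilde p$, a task alternates with tolerance $\epsilon\le1/(2C_0)$ at no more than $C\sqrt n\ln n$ depths.*

*(b) Let $k$ be an integer with $k_0\le k\le\sqrt n/\ln^4n$. If $N\ge4k+10\log_2n$ and $\tilde p\le c/k$, then some task alternates at $ck$ or more depths with tolerance $1/\ln n$. Its labels are $y=\mathrm{Tr}[Z_1\rho(x)]$, where $Z_1$ is the Pauli-$Z$ operator on the first qubit.*

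In (b), one measurement of one qubit would reveal the label. Even so, the kernel classifier swings between almost always right and almost always wrong, at depths that do not depend on the sample. Most predictions in this construction are exponentially small in $k$, and we claim it only for exact kernel values.

## IV. A Solvable Example

Encode the two classes by two orthogonal states. Let $n_\pm>0$ be the class counts in $S$, and put $c=(1-\eta)/D$. The sums $A_\pm$ of the entries of $(\widetilde K+\lambda I)^{-1}Y$ over each class satisfy

$$(\eta+c+\lambda/n_\pm)A_\pm+cA_\mp=\pm1.$$

The prediction on class $\pm$ is $(\eta+c)A_\pm+cA_\mp$. Solving the system shows that it has the correct sign exactly when

$$\eta\,n_\pm\left(1+\frac{(\eta+2c)\,n_\mp}\lambda\right)>c\,(n_\mp-n_\pm).\tag{10}$$

Take the parameters of the experiment in [3]: $n=500$, $N=10$, $\tilde p=0.1$ and $\lambda=0.5$. Then $L_\star\approx33$ and $L_\star+B\approx51$. For class counts 240 and 260, Eq. (10) gives perfect classification for $L\le48$. From $L=49$ on, every input receives the majority label.

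## V. Conclusion

For the estimator of [3] with balanced binary labels and a fixed noise rate, we have characterized the attainable alternations of the classification error up to lower-order terms. The error curve is unconstrained until about $\sqrt{L_\star}$ layers past the concentration line. It is then governed by two sum rules, and it reaches chance level beyond $L_\star+B$.

Our tasks are worst-case constructions with large constants. They show that a theorem asserting a single transition needs assumptions on the data or the encoding. It remains open to close the logarithmic gap in Theorem III.7 and to find the largest number of alternations visible with polynomially many shots.

## Appendix A: Technical Lemmas

The first two lemmas are standard.

**Lemma A.1 (Jensen's formula).** *Let $f$ be analytic near the disc $|w|\le R$, with $f(0)\ne0$. The sum of $\ln(R/|a|)$ over its zeros $a$ in the disc equals the mean of $\ln|f/f(0)|$ on the circle $|w|=R$.*

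**Lemma A.2.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs.*

*(a) If $X=a+\sum_i\varepsilon_id_i$ with real coefficients, then $\mathbb P(X^2\ge\mathbb EX^2/4)\ge3/16$.*

*(b) If flipping any one sign changes $V(\varepsilon)$ by at most $b$, then $\operatorname{Var}V\le nb^2/4$.*

Part (a) is the Paley–Zygmund inequality with $\mathbb EX^4\le3(\mathbb EX^2)^2$. Part (b) follows from the Efron–Stein inequality.

**Lemma A.3.** *Let $g$ have the form (5), and let $f\in\{g,g'\}$ satisfy $f(0)\ne0$.*

*(a) The zeros $a\in(0,1)$ of $f$ satisfy $\sum_a\ln(1/a)\le\ln(4\Gamma/|f(0)|)$.*

*(b) For $Z>0$ and $A=1+\sqrt{1+Z}$, the function $f$ has at most $A\ln(16A^4\Gamma/|f(0)|)$ zeros in $(0,Z]$.*

*Proof.* Note that $g'(z)=\sum_ic_i(1+\mu_iz)^{-2}$.

(a) For $|z|=1$ and $0\le\mu<1$,

$$|1+z|\le|1+\mu z|+1-\mu\le2|1+\mu z|.$$

Hence $|f(z)|\le4\Gamma/|1+z|^2$ on the unit circle. The mean of $\ln|1+z|$ on this circle is zero, so Lemma A.1 gives the claim.

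(b) Substitute $z=4w/(1-w)^2$ with $|w|<1$. Then

$$1+\mu z=\frac{1-2(1-2\mu)w+w^2}{(1-w)^2},$$

and both roots of the numerator have modulus one. So $|z/(1+\mu z)|$ and $|1/(1+\mu z)|$ are at most $4/(1-|w|)^2$. Thus $f$ is analytic in $w$ and $|f|\le16\Gamma/(1-|w|)^4$.

The interval $0<z\le Z$ corresponds to $0<w\le1-2/A$. Apply Lemma A.1 with $R=1-1/A$. Each zero in this interval contributes $\ln(R/w)\ge R-w\ge1/A$. ∎

**Lemma A.4.** *With $m$ shots, the error $E$ in the kernel matrix satisfies $\|E\|\le4\sqrt{n/m}$ with probability at least $1-2(9e^{-4})^n$.*

*Proof.* For a unit vector $u$, Hoeffding's inequality gives $\mathbb P(|u^{\mathsf T}Eu|>t/2)\le2e^{-mt^2/4}$. The sphere has a $1/4$-net of at most $9^n$ points, and $\|E\|\le2\max_u|u^{\mathsf T}Eu|$ over this net. Take $t=4\sqrt{n/m}$. ∎

## Appendix B: Proof of Lemma III.3

**The representation.** The kernel

$$\mathcal K^\circ(x,x')=\mathcal K(x,x')-\tfrac1D=\mathrm{Tr}\big[(\rho(x)-I/D)(\rho(x')-I/D)\big]$$

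is positive semidefinite and bounded by 1 in absolute value. Let $K^\circ$ and $k^\circ$ be its training matrix and test vector. Put

$$A=\lambda I+J/D,\qquad P=\lambda A^{-1}=I-\theta J/n,\qquad v=k^\circ-\theta K^\circ\mathbf 1/n.$$

Since $A^{-1}\mathbf 1/D=\theta\mathbf 1/n$, the resolvent identity gives

$$g(z)=\bar h+\eta\,v^{\mathsf T}(A+\eta K^\circ)^{-1}Y=\bar h+\frac zn\,v^{\mathsf T}P^{1/2}(I+zT)^{-1}P^{1/2}Y,$$

where $T=P^{1/2}K^\circ P^{1/2}/n$. We have $T\succeq0$ and $\|T\|\le\mathrm{Tr}K^\circ/n<1$. Diagonalizing $T$ gives (5), and the Cauchy–Schwarz inequality gives

$$\sum_i|c_i|\le\frac{\|v\|}{\sqrt n}\le\frac{\|k^\circ\|}{\sqrt n}+\theta\le2.\tag{11}$$

Moreover, $g'(0)=v^{\mathsf T}PY/n=\frac1n\sum_iy_ik^\circ_i-\theta V$, where

$$V=\frac{(\mathbf 1^{\mathsf T}k^\circ)(\mathbf 1^{\mathsf T}Y)}{n^2}+\frac{\mathbf 1^{\mathsf T}K^\circ Y}{n^2}-\theta\,\frac{(\mathbf 1^{\mathsf T}K^\circ\mathbf 1)(\mathbf 1^{\mathsf T}Y)}{n^3}.$$

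These terms are averages of numbers in $[-1,1]$ over two, two and three indices. Hence $|V|\le3$, and replacing one example changes $V$ by at most $14/n$.

**Anti-concentration.** Generate $S$ in three stages. First draw $2n$ independent examples. Then pair them by a uniformly random matching. Finally keep one member of each pair, using independent signs $\varepsilon_i$.

*Stage 1.* By the central limit theorem, for $n\ge n_0$ the mean of the $2n$ labels, multiplied by $s$, is at least $5/\sqrt n$ with probability at least an absolute constant $c_1>0$. Condition on such a draw. Assign to each example $(x',y')$ the number $y'\mathcal K^\circ(x,x')$. Let $a$ be the mean of these $2n$ numbers and $\sigma^2$ the mean of their squares.

*Stage 2.* Let $d_i$ be half the difference of the two numbers in pair $i$. Then $\sum_id_i^2\le n(\sigma^2-a^2)$, and the expectation of this sum over the matching is at least $n(\sigma^2-a^2)/2$. So with probability at least $1/3$,

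$$\sum_id_i^2\ge n(\sigma^2-a^2)/4.$$

Condition on such a matching.

*Stage 3.* Expectations are now over the signs. We have $g'(0)=X-\theta(V-\mathbb EV)$, where

$$X=a-\theta\,\mathbb EV+\frac1n\sum_i\varepsilon_id_i.$$

The triangle inequality in $\mathbb R^2$ gives

$$\mathbb EX^2\ge\frac{(a-\theta\,\mathbb EV)^2+\sigma^2-a^2}{4n}\ge\frac{(\sigma-3\theta)_+^2}{4n}.$$

By Lemma A.2(a), $\sigma\le3\theta+4\sqrt n|X|$ with probability at least $3/16$. By Lemma A.2(b) and Chebyshev's inequality, each of the following fails with probability at most $1/16$:

- $|V-\mathbb EV|\le28/\sqrt n$;
- the mean label of $S$ is within $4/\sqrt n$ of the mean of all $2n$ labels.

With probability at least $1/16$, we therefore have $s\bar h\ge\theta/\sqrt n$ and $\sigma\le115\theta+4\sqrt n|g'(0)|$. Since $\|k^\circ\|^2\le2n\sigma^2$ and $\theta\le\sqrt n|g(0)|$, Eq. (11) gives

$$\Gamma\le\sqrt2\,\sigma+2\theta\le171\sqrt n\max\{|g(0)|,|g'(0)|\}.$$

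This proves the lemma with $c_0=c_1/48$. ∎

## Appendix C: Proofs of Theorems III.2 and III.7(a)

Put $s_j=1$ if $\mathcal E(L_j)\le\epsilon$, and $s_j=-1$ otherwise. The event $H_j=\{s_j\,y\,g(z_{L_j})>0\}$ has probability at least $1-2\epsilon$. Define

$$F_j=H_j\cap H_{j+1}\cap H_{r+1}\quad(j\le r),\qquad F_{r+1}=H_{r+1}.$$

Let $G$ be the event (6) with $s=-s_{r+1}y$. Conditioning on $(x,y)$ and applying Lemma III.3 gives $\mathbb P(G)\ge c_0$. Hence

$$\mathbb P(F_j\mid G)\ge1-C_0\epsilon,\qquad C_0=6/c_0.\tag{12}$$

Assume that $G$ occurs. If $F_j$ occurs with $j\le r$, then $g$ has a zero in $(z_{L_{j+1}},z_{L_j})$. If $F_{r+1}$ occurs, then $g$ has a zero in $(0,z_{L_{r+1}})$, because $g(0)=\bar h$ has the opposite sign to $g(z_{L_{r+1}})$. These intervals are disjoint. Lemma A.3(a), with $\Gamma\le3$ and $|g(0)|\ge e^{-\kappa B}$, gives

$$\kappa\sum_{j\le r+1}(L_j-L_\star)_+\mathbb 1_{F_j}\le\kappa B+\ln12.\tag{13}$$

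Every $F_j$ implies $F_{r+1}$, so each zero found for $j\le r$ has another zero of $g$ below it. Apply Rolle's theorem between consecutive zeros on our list. It follows that both $g$ and $g'$ have distinct zeros, one in $(0,z_{L_j})$ for each $j\le r$ such that $F_j$ occurs.

Apply Lemma A.3 to whichever of $g,g'$ has the larger modulus at 0, and use (6). With $A=1+\sqrt{1+n/\lambda}$, we obtain

$$\kappa\sum_{j\le r}(L_j-L_\star)_+\mathbb 1_{F_j}\le\ln(684\sqrt n),\qquad\sum_{j\le r}\mathbb 1_{F_j}\le A\ln(2736A^4\sqrt n).\tag{14}$$

Take expectations conditional on $G$ and use (12). Eq. (13) gives (4), and Eq. (14) gives (3) and Theorem III.7(a). ∎

## Appendix D: Proofs of Theorem III.4 and Corollary III.5

Write $\ell=\ln n$. Implied constants depend only on $\tilde p$ and $\lambda$.

A sequence satisfying (7), together with a starting sign, defines a *pattern* $(s_L)_{1\le L\le L_{r+1}}$ of signs that changes immediately after $L_1,\dots,L_r$. We prove the following claim, of which Theorem III.4 is the case $q=1$.

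*Given $q\le\lceil\ell\rceil$ such patterns of equal length, some task has $\mathcal E(L)$ within $O(\ell^{-2})$ of the fraction of patterns with $s_L=-1$, for every $L$ in their range. This also holds with the stated numbers of shots.*

**Step 1: a rational function with the prescribed signs.** Fix one pattern and put $\Sigma=\sum_{j\le r}(L_j-L_\star)_+$. By (7), at most $\sqrt{L_\star}+1$ of $L_1,\dots,L_r$ exceed $L_\star$. In particular, $r=O(\ell)$. Put

$$w=\ell^{-4},\qquad P=2/w,\qquad\zeta_0=0,\qquad\zeta_j=e^{-\kappa/2}z_{L_j}\quad(1\le j\le r).$$

Call $j$ *large* if $\zeta_j\ge4P$, and then set $p_j=\zeta_j$. There are $b=O(\sqrt\ell)$ other indices, which we call *small*. For these, let the $p_j$ be the $b$ numbers $P(1+i/b)$ with $0\le i<b$. Define

$$F(z)=s_1\prod_{j=0}^r\frac{z-\zeta_j}{z+p_j}.$$

Then $F(z_L)$ has sign $s_L$. The poles are simple and $F(0)=0$, so

$$F(z)=\sum_{j=0}^r\frac{d_jz}{z+p_j},\qquad d_j=s_1\frac{p_j+\zeta_j}{p_j}\prod_{i\ne j}\frac{p_j+\zeta_i}{p_j-p_i}.$$

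The leading fraction in $d_j$ is at most 5. A small $i$ contributes a factor of modulus at most $6b$. A large $i$ contributes $\coth(\frac12|\ln(p_j/\zeta_i)|)$. The numbers $\ln\zeta_i$ for large $i\ne j$ are $\kappa$-separated and lie at distance at least $\min(\kappa,\ln2)$ from $\ln p_j$, so these factors have product $O(1)$. Therefore

$$\max_j|d_j|\le e^{O(\Lambda)}.\tag{15}$$

We next bound $|F(z_L)|$ from below. The large indices together contribute at least

$$\prod_{t\ge0}\tanh^2\frac{\kappa(2t+1)}4>0.$$

For a small $j$, we have $|z_L-\zeta_j|\ge(1-e^{-\kappa/2})\max(z_L,\zeta_j)$ and $z_L+p_j\le3P\max(1,z_L)$. Its factor is thus $\Omega(P^{-1}e^{-\kappa(L_j-L_\star)_+})$ if $j\ge1$, and $\Omega(P^{-1}\min(1,z_L))$ if $j=0$. Hence

$$s_LF(z_L)\ge\min(1,z_L)\,e^{-\kappa\Sigma-O(\Lambda)}.\tag{16}$$

**Step 2: the encoding.** For a real vector $\phi$ with $\|\phi\|^2\le1/2$, choose a real vector $u$ with $\sqrt{2(1-\|u\|^2)}\,u=\phi$. Encode $\phi$ with label $y$ as

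$$\sqrt{1-\|u\|^2}\,|0\rangle+y\sum_{i\ge1}u_i|i\rangle.$$

The kernel of two such states is $yy'\,\phi\cdot\phi'$ plus a term independent of the labels. We draw $\phi$ from a finite distribution and draw $y$ uniformly and independently of $\phi$.

Give each pattern its own block of coordinates, with standard basis $e_0,\dots,e_r$. Within the block, use the following vectors:

- the *anchors* $\phi_j=e_j/\sqrt{wp_j}$ for $0\le j\le r$, each with probability $w$;
- the *bulk vector* $\phi_*=\sum_jt_j\phi_j$, with probability $w_*=1/q-(r+1)w$.

To choose the $t_j$, put $\tau=w/(4\max_j|d_j|)$. By the intermediate value theorem there are $|t_j|\le w/2$ with

$$t_j+w_*t_j^2/w=\tau d_j.$$

All these vectors have squared norm at most $1/2$. There are $O(\ell^2)$ of them over all blocks, and the anchors have total probability $O(\ell^{-2})$.

**Step 3: the population predictor.** On the finite support, let $G=(n/\lambda)\widetilde{\mathcal K}$, let $W$ be the diagonal matrix of probabilities, and let $\mathbf y$ be the label vector. Define $f$ by $f=GW(\mathbf y-f)$. The part of the kernel that does not depend on the labels annihilates functions that are odd in $y$. The solution is therefore

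$$f(\phi,y)=y\,\phi^{\mathsf T}\big(\mathbb E[\phi'\phi'^{\mathsf T}]+z^{-1}I\big)^{-1}\mathbb E[\phi'].$$

The blocks decouple. Within a block, the Sherman–Morrison formula gives

$$y f(\phi_*,y)=\frac{\sum_j(t_j+w_*t_j^2/w)\frac z{z+p_j}}{1+\frac{w_*}w\sum_jt_j^2\frac z{z+p_j}}.$$

The numerator is $\tau F(z)$, and the denominator lies in $[1,2]$.

Put $\nu=\min\{1,z+n/(D\lambda)\}$, so that $\nu\le\min(1,z)+2\theta$. For $L\le L_{r+1}$, the two conditions in (7) give

$$\min(1,z_L)\,e^{-\kappa\Sigma}\ge\frac{e^{\kappa C\Lambda}}{\sqrt n}\max\{\sqrt\lambda\min(1,z_L),\theta\}.$$

Combining this with (15) and (16) shows that, for $C$ large enough,

$$s_L\,y f(\phi_*,y)>\ell^7\nu/\sqrt n\qquad(1\le L\le L_{r+1}).\tag{17}$$

Now add to each bulk vector a small component along a new coordinate. By continuity, the finitely many strict inequalities (17) persist. All the vectors $\phi$ are now linearly independent, so some vector $o$ has $o\cdot\phi=1$ for each of them. The observable $O=(|0\rangle\langle o|+|o\rangle\langle0|)/\sqrt2$ then has expectation $y$. The total dimension is $O(\ell^2)$.

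**Step 4: the random sample.** Let $\widehat W$ be the diagonal matrix of empirical frequencies. Each support point has probability at least $w/2$. By Chebyshev's inequality, with probability $1-O(\ell^{-2})$ every frequency has relative error at most $\delta=\ell^4/\sqrt n$. Assume this event.

The vector $\mathbf g$ of ridge predictions on the support satisfies $\mathbf g=G\widehat W(\mathbf y-\mathbf g)$. Hence

$$\mathbf g-f=\big[(I+G\widehat W)^{-1}G\widehat W\big]\,\widehat W^{-1}(\widehat W-W)(\mathbf y-f).$$

In $L^2(\widehat W)$, the operator $G\widehat W$ is positive semidefinite with norm at most $z+n/(D\lambda)$. So the bracketed operator has norm at most $\nu$. The vector $\mathbf y-f=(I+GW)^{-1}\mathbf y$ has norm at most 1 in $L^2(W)$. It follows that $\|\mathbf g-f\|_{L^2(\widehat W)}\le\sqrt2\,\nu\delta$, and thus

$$\|\mathbf g-f\|_\infty=O(\nu\delta/\sqrt w)=O(\ell^6\nu/\sqrt n).$$

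By (17), every bulk point is classified as its pattern prescribes. This proves the claim for exact kernel values.

**Step 5: finite shots.** Fix $L$. Let $E$ and $e$ be the shot errors in $\widetilde K$ and $\tilde k$. Since $m\ge n^2$, Lemma A.4 gives $\|E\|\le4/\sqrt n$ except with exponentially small probability. Then $\hat\alpha=(\widetilde K+E+\lambda I)^{-1}Y$ has norm at most $2\sqrt n/\lambda$. The prediction changes by

$$e^{\mathsf T}\hat\alpha-\beta^{\mathsf T}E\hat\alpha,\qquad\beta=(\widetilde K+\lambda I)^{-1}\tilde k.$$

The test point occurs at least $nw/4$ times in $S$. So $\beta$ equals at least $nw/4$ columns of $(\widetilde K+\lambda I)^{-1}\widetilde K$, a matrix of norm at most $\nu$. This gives $\|\beta\|\le2\nu/\sqrt{nw}$, and the second term is $O(\ell^2\nu/\sqrt n)$.

Given $\hat\alpha$, the first term has mean zero and variance at most

$$\frac{4n}{\lambda^2m}\min(1,\eta+1/D)=O(\nu^2/n).$$

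Here we use $m\ge n^2$ if $\nu=1$, and $m\ge1/(\eta+1/D)$ otherwise. The first term is thus at most $\ell\nu/\sqrt n$ in absolute value with probability $1-O(\ell^{-2})$. Both terms are negligible compared with (17), which proves the claim. ∎

**Proof of Corollary III.5.** (a) Let $u=(M-L_\star)_+$. For any sign pattern of length $M$, both sums in (7) are at most $(u+1)^2/2$. Also $B\ge L_\star/2-O(1)$. Hence every such pattern satisfies (7), provided the constant in the corollary is large enough.

Apply the claim with $q=\lceil\ell\rceil$, letting pattern $i\in\{1,\dots,q\}$ have $s_L=-1$ exactly when $i\le qe_L$. Since $e^{\kappa M}=n^{1+o(1)}$ at most, any $m\ge n^2$ suffices.

(b) For this curve, the sum in (3) is $((1+\delta)^2+o(1))L_\star/2$. This violates (3) for large $n$ if $(1-C_0\epsilon)(1+\delta)^2>1$. ∎

## Appendix E: Proof of Theorem III.6

By (5), $|g(z)-\bar h|\le2z$ for $z\ge0$. The classifier based on $\bar h$ has error exactly $1/2$, and it agrees with ours unless $|\sum_iy_i|\le2nz/\theta$. Each value of this sum has probability at most $n^{-1/2}$, and the values are spaced by 2. Therefore

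$$\left|\mathcal E(L)-\tfrac12\right|\le\frac{2nz_L/\theta+1}{\sqrt n},$$

which is (8).

For (9), Chebyshev's inequality gives $n_\pm\ge n/4$ with probability at least $1-4/n$. Since $\eta+2c\ge1/D$, the left side of (10) is then at least $z(D\lambda+n)/(16D)$. The right side is at most $|n_+-n_-|/D$. So both classes are classified correctly if

$$|n_+-n_-|<\frac{\sqrt n}{16}\,e^{\kappa(L_\star+B-L)}.$$

A second application of Chebyshev's inequality gives (9). ∎

## Appendix F: Proof of Theorem III.7(b)

We build a chain of $k$ rare inputs along which the regression coefficients form a damped wave. A typical test input reads the far end of the chain, where the phase of the wave changes with the noise. Write $\ell=\ln n$. Implied constants depend only on $\lambda$.

**Step 1: the encoding.** Let $\Delta$ be the $k\times k$ tridiagonal matrix with diagonal $(2,\dots,2,1)$ and adjacent entries $-1$. Then $\Delta\mathbf 1=e_1$ and $0\prec\Delta\preceq4I$. Its inverse $M$ has entries $\min(i,j)$. Put

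$$H=(\Delta+\Delta^2)^{-1},\qquad\bar n=\frac n{2k\ell^2},\qquad\tau=\frac{3(2\lambda+1)}{\bar n}.$$

We have $M/5\preceq H\preceq M$ and $k/\bar n\le2\ell^{-6}$. In particular, $|H_{ij}|\le k$, and $\tau k\le1/10$ for large $n$. Define

$$Q=\tfrac12(J+\tau H)+\operatorname{diag}(q_i),\qquad q_i=\frac{\tau H_{ii}}{2(\bar n-1)}.$$

Then $Q_{ii}=\frac12+\bar nq_i<1$.

We check that the entrywise square root of $Q$ is a Gram matrix. Entrywise powers satisfy

$$0\preceq H^{\circ s}\preceq M^{\circ s}\preceq sk^{s-1}M.$$

The first two inequalities follow from the Schur product theorem. The last follows from $M^{\circ s}=\sum_{a=1}^k(a^s-(a-1)^s)\mathbf 1_{\ge a}\mathbf 1_{\ge a}^{\mathsf T}$, where $\mathbf 1_{\ge a}$ indicates the coordinates from $a$ on. The Taylor coefficients of $\sqrt{1+t}$ of order at least two have modulus at most $1/8$. So the entrywise square root of $J+\tau H$ dominates

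$$\tau M\Big(\frac1{10}-\frac18\sum_{s\ge2}s(\tau k)^{s-1}\Big)\succeq\frac{\tau M}{20}\succeq\frac\tau{80}I.$$

Adding the $q_i$ only increases the diagonal of the entrywise square root. Hence there are real vectors $u_1,\dots,u_k$ with $u_i\cdot u_j=\sqrt{Q_{ij}}$, and their Gram matrix dominates $\tau I/120$. Let $u_*$ be a unit vector in their span that is orthogonal to $u_1,\dots,u_{k-1}$. Then

$$c_*:=(u_*\cdot u_k)^2\ge\tau/120.$$

An input consists of a uniform label $y$, an independent uniform *tag* $v\in\{1,\dots,n^3\}$, and an independent type. The tag states $|v\rangle$ are orthonormal and orthogonal to all $u_i$. Put $\beta=4^{-k}n^{-5}$. The first qubit is in the $Z$-eigenstate with eigenvalue $y$. The other qubits are in the following state:

- for *site* $i\in\{1,\dots,k\}$, which has probability $1/(k\ell^2)$, the state $u_i+\sqrt{1-\|u_i\|^2}\,|v\rangle$;
- for the *bulk*, which has probability $1-\ell^{-2}$, the state $\sqrt\beta\,u_*+\sqrt{1-\beta}\,|v\rangle$.

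Our assumption on $N$ says that $1/D\le\beta^2$, and it leaves enough dimensions for these states. With probability $1-O(1/n)$, the $n+1$ tags in $S$ and the test input are distinct. We assume this from now on.

**Step 2: reduction to the chain.** First set $\beta$ and $1/D$ to zero in $\widetilde K$, and let $\alpha^0$ be the resulting value of $(\widetilde K+\lambda I)^{-1}Y$. The two classes and the bulk then decouple.

Fix a class $y$. Let $n_i$ be its number of examples at site $i$, so that $\mathbb En_i=\bar n$. Let $a_i$ be $y\eta$ times the sum of $\alpha^0$ over these examples. When all $n_i>0$, the normal equations read

$$(Qa)_i+\frac{\lambda/\eta+1-Q_{ii}}{n_i}\,a_i=1.$$

Put

$$t=\frac{3(2\lambda+1)}{2\lambda/\eta+1},\qquad\chi_i=\frac{\lambda/\eta+1-Q_{ii}}{\lambda/\eta+1/2}\in(0,1],\qquad E=\operatorname{diag}\big(\chi_i(\bar n/n_i-1)\big).$$

By the choice of the $q_i$, the equations become

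$$\Big[\tfrac12J+\tfrac\tau{2t}(tH+I+E)\Big]a=\mathbf 1.$$

Suppose that $t\in[1,2]$ and $\|E\|\le1/2$. Then

$$a=\gamma\psi,\qquad\psi=(tH+I+E)^{-1}\mathbf 1,\qquad\gamma=\frac2{\tau/t+\mathbf 1^{\mathsf T}\psi}\ge\frac1{2k}.\tag{18}$$

Restoring $\beta$ and $1/D$ changes each entry of $\widetilde K$ by at most $2\beta$. The true coefficient vector $\alpha$ therefore satisfies $\|\alpha-\alpha^0\|_1=O(n^2\beta)$, and $\|\alpha\|_1\le n/\lambda$.

For a bulk test input of class $y$, the vector $\tilde k$ equals $\eta\beta c_*$ on the examples of class $y$ at site $k$ and zero elsewhere, up to an entrywise error $2\beta^2$. Thus

$$y\,g(z)=\beta\,[\,c_*a_k+O(n^2\beta)\,].\tag{19}$$

**Step 3: the unperturbed wave.** For $t\in[1,2]$, put $\omega=\frac12+\mathrm i\sqrt{t-1/4}$. Then

$$\Delta+\Delta^2+tI=(\Delta+\omega I)(\Delta+\bar\omega I).$$

Let $\xi=\varrho e^{-\mathrm i\vartheta}$, with $\varrho<1$, solve $\xi+\xi^{-1}=2+\omega$. Since $|2+\omega|^2=6+t$, we have $1/4<\varrho<1/2$. Both $\varrho$ and $\vartheta\in(0,\pi/2)$ are smooth in $t$. The real part of the equation is $(\varrho+\varrho^{-1})\cos\vartheta=5/2$, so $\vartheta$ determines $\varrho$ and then $t$. In particular, $\vartheta(1)\ne\vartheta(2)$.

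Solving the three-term recurrence gives the entries of the symmetric matrix $G=(\Delta+\omega I)^{-1}$:

$$G_{ij}=\xi^{i-j}\,\frac{(1-\xi^{2j})(1+\xi^{2(k-i)+1})}{(\xi^{-1}-\xi)(1+\xi^{2k+1})}\qquad(i\ge j).\tag{20}$$

Let $R=(tH+I)^{-1}$ and $\psi^0=R\mathbf 1$. Partial fractions and $\Delta\mathbf 1=e_1$ give

$$R=I+\frac{t\,\operatorname{Im}G}{\operatorname{Im}\omega},\qquad\psi^0=-\frac{\operatorname{Im}(\bar\omega\,Ge_1)}{\operatorname{Im}\omega}.\tag{21}$$

Hence $\psi^0_i=O(\varrho^i)$. Moreover, $G_{k1}=\xi^k(1+\xi)/(1+\xi^{2k+1})$, so

$$\psi^0_k=\varrho^kA(t)\sin\Phi(t),\qquad A\ge\tfrac13,\qquad\Phi=k\vartheta+O(1),\qquad|\Phi'|=O(k).$$

As $L$ increases from 0, the parameter $t$ decreases from 3 towards 0 in steps of at most $3\kappa$. While $t\in[1,2]$, the phase $\Phi$ has a net change of $\Omega(k)$. If $\tilde p\le c/k$ with $c$ small, it changes by at most 1 per layer. For $k\ge k_0$, there are therefore $\Omega(k)$ deterministic depths at which $\varrho^{-k}\psi^0_k$ is alternately at least $1/6$ and at most $-1/6$. Fix one of these depths.

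**Step 4: stability under sampling.** Say that a complex matrix has *cost* at most $s$ if it equals $UV^{\mathsf T}$, where all rows of $U$ and $V$ have squared norm at most $s$. This is the usual factorization norm. Cost is subadditive, and it is at most the largest row norm of the matrix. Multiplying rows and columns by bounded scalars increases it by at most a bounded factor.

The triangular matrix $(\mathbb 1_{i\ge j})$ has cost $O(\ln k)$, a classical fact related to [14]. To see this, split the pairs $i>j$ by the first binary digit in which $i$ and $j$ differ. Each digit gives a union of rectangles with disjoint rows and columns, which has cost at most 1.

By (20), on $i\ge j$ the entry $\varrho^{j-i}G_{ij}$ is a bounded function of $i$ times a bounded function of $j$. On $i<j$ it is $O(\varrho^{2(j-i)})$, so that part has bounded row norms. By (21), the matrix $(\varrho^{j-i}R_{ij})$ thus has cost $O(\ell)$.

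Take such a factorization. Append the bounded column $(\varrho^{-i}\psi^0_i)_i$ to $U$ and a zero column to $V$. Let $e$ be the last standard basis vector, and write $U_i^{\mathsf T},V_i^{\mathsf T}$ for the rows. The equation $\psi=\psi^0-RE\psi$ then gives

$$\varrho^{-k}\psi_k=U_k^{\mathsf T}(I+V^{\mathsf T}EU)^{-1}e,\qquad\varrho^{-k}\psi^0_k=U_k^{\mathsf T}e,\tag{22}$$

provided $\|E\|\le1/2$ and $\|V^{\mathsf T}EU\|<1$.

Put $\delta_i=n_i/\bar n-1$. The matrix $X=\sum_i\chi_i\delta_iV_iU_i^{\mathsf T}$ is a sum of $n$ independent centered matrices, one for each training example. Its expected squared Frobenius norm is $O(\ell^2k/\bar n)=O(\ell^{-4})$. Also $\mathbb E\sum_i\delta_i^2\le k/\bar n=O(\ell^{-6})$. By Markov's inequality, with probability $1-O(\ell^{-2})$,

$$\|X\|\le\ell^{-1},\qquad\sum_i\delta_i^2\le\ell^{-4}.$$

On this event all $n_i>0$, $\|E\|\le1/2$, and $E_{ii}=-\chi_i\delta_i+O(\delta_i^2)$. Therefore

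$$\|V^{\mathsf T}EU\|\le\|X\|+O(\ell)\sum_i\delta_i^2=O(\ell^{-1}).$$

Since $\|U_k\|=O(\sqrt\ell)$, Eq. (22) gives $\varrho^{-k}|\psi_k-\psi^0_k|=O(\ell^{-1/2})$.

By (18), $a_k$ then has the sign of $\psi^0_k$, and $|a_k|\ge4^{-k}/(24k)$. For large $n$ this gives $c_*|a_k|\ge4^{-k}n^{-2}$. The error term in (19) is only $O(4^{-k}n^{-3})$, so $y\,g(z)$ has the sign of $\psi_k^0$.

The test input lies in the bulk, the tags are distinct, and the event above holds for its class, with total probability $1-O(\ell^{-2})$. At the depths found in Step 3, the error is therefore alternately $O(\ell^{-2})$ and $1-O(\ell^{-2})$. ∎
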